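\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\title{On the dimension-free convergence rate of\\ fast greedy block Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaged greedy block Kaczmarz methods for consistent linear systems whose initial error is a combination of the normalized rows with coefficients bounded in $\ell_1$. For the class with arbitrary averaging weights, the exact worst-case convergence exponent over all matrices is determined for every threshold and every relaxation parameter. This also gives the exact exponent of the weak greedy algorithm with shrinkage. The exponent comes from an extremal problem for positive definite functions, which is solved explicitly in a range that contains all unrelaxed methods. For the particular weights of the fast greedy block Kaczmarz method and a small relative threshold $\theta$, the exponent lies between constant multiples of $\theta$ and $\sqrt\theta$. If the threshold is never allowed to increase, the exponent has the much larger order $\log^{-2}(1/\theta)$.
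\end{abstract}

\section{Introduction}\label{sec1}

Let
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
be a consistent system with nonzero rows $A^{(i)}$. The Kaczmarz method \cite{Kac} projects the iterate onto one equation at a time, and the equation may be chosen at random \cite{SV} or greedily \cite{BW}. The greedy block method of Niu and Zheng \cite{NZ} projects onto all equations with a large residual, which requires a pseudoinverse. Averaging the single projections \cite{Nec,CH} avoids this cost. In the fast greedy block Kaczmarz (FGBK) method of Xiao, Yin and Zheng \cite{XYZ}, one fixes $\eta\in(0,1]$ and $p\in[1,\infty)$, puts $r_k=b-Ax_k$, and computes
\begin{equation}\label{fgbk}
\epsilon_k=\eta\max_i\frac{|r_k^{(i)}|^p}{\|A^{(i)}\|_p^p},\qquad
\tau_k=\big\{i:\ |r_k^{(i)}|^p\ge\epsilon_k\|A^{(i)}\|_p^p\big\},\qquad
x_{k+1}=x_k+\frac{\xi_k^Tr_k}{\|A^T\xi_k\|_2^2}A^T\xi_k ,
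\end{equation}
where $\xi_k$ agrees with $r_k$ on $\tau_k$ and is zero elsewhere.

The usual estimates for these methods bound a single step in terms of the smallest nonzero singular value of $A$. They say little for large ill-conditioned systems, and they do not reveal the effect of $\eta$ and $p$ over many steps. We ask for the best exponent $\alpha$ such that the error is $O(k^{-\alpha})$ \emph{uniformly in the matrix}. Some condition on the solution is necessary. We use the one dual to the selection rule: the initial error is a combination of the normalized rows with coefficients bounded in $\ell_1$. Throughout, $s\in(0,2)$ is a relaxation parameter and
\[
\theta=\eta^{1/p},\qquad \nu=\theta(2-s).
\]

If all the averaging weight is put on one selected row, the iteration is the weak greedy algorithm \cite{T00} with weakness $\theta$ and shrinkage $s$. The case $\theta=s=1$ is matching pursuit. For this case the exponents $1/6$, $11/62$ and $0.182\ldots$ were obtained by DeVore and Temlyakov \cite{DT}, Konyagin and Temlyakov \cite{KT} and Sil'nichenko \cite{Sil}. Klusowski and Siegel \cite{KS} proved that the last one is sharp. For general parameters Temlyakov \cite{T00,T07} obtained the exponent $\nu/(4+2\nu)$; see also \cite{T23}. Livshitz and Temlyakov \cite{LT} showed that the exponent is $O(\theta)$ when $s=1$. Nelson and Temlyakov \cite{NT} extended Sil'nichenko's estimate to shrinkage, with an exponent that tends to about $0.305$ for $\theta=1$ and $s\to0$. To our knowledge, the exact exponent was known only for $\theta=s=1$.

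In this work we prove three results.
\begin{enumerate}
\item For all $\theta$ and $s$, the class of methods with arbitrary averaging weights has an exact exponent $\alpha(\nu)$, given by an extremal problem for positive definite functions. The weak greedy algorithm with shrinkage has the same exponent.
\item For $\nu\le6/5$, and hence for every threshold when $s=1$, we have $\alpha(\nu)=\gamma/(4+2\gamma)$, where $\gamma$ is the smallest positive root of
\begin{equation}\label{root}
(1+\gamma)^{\frac1{2+\gamma}}\,\frac{2+\gamma}{1+\gamma}=1+\frac\nu\gamma .
\end{equation}
For $\theta=1$ this is the equation of \cite{Sil,NT}. For $\nu\ge3/2$ the true exponent is strictly larger than \eqref{root} predicts. It never exceeds $21/58$.
\item For small $\theta$, the exponent of FGBK itself lies between constant multiples of $\theta$ and $\sqrt\theta$. Replacing $\epsilon_k$ by $\min_{j\le k}\epsilon_j$, which requires one scalar comparison per step, raises it to the exact order $\log^{-2}(1/\theta)$.
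\end{enumerate}

Section \ref{sec2} defines the class and determines its exponent, and Section \ref{sec3} evaluates this exponent. Section \ref{sec4} treats the FGBK weights. Conclusions are given in Section \ref{sec5}.

\section{The averaged greedy block Kaczmarz method}\label{sec2}

Let $x_*$ be the solution of \eqref{system} nearest to $x_0$ and put $e_k=x_*-x_k$. Norms without a subscript are Euclidean. Let $\phi_i=c_A(A^{(i)})^T/\|A^{(i)}\|_p$, where the common factor $c_A>0$ is chosen so that $\max_i\|\phi_i\|=1$. On the row space of $A$ define
\[
M(e)=\max_i|\ip{\phi_i}{e}|,\qquad |e|_A=\min\Big\{\sum_i|y_i|:\ e=\sum_iy_i\phi_i\Big\}.
\]
Then $|\ip{e}{e'}|\le|e|_AM(e')$ and $\sigma_A\|e\|\le M(e)\le\|e\|\le|e|_A$ for some $\sigma_A>0$. The numbers $\ip{\phi_i}{e_k}$ are normalized residuals, so every quantity in Algorithm \ref{alg} is computable. All iterations stop if $e_k=0$.

\begin{algorithm}[ht]
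\caption{The averaged greedy block Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\Require $A,b,x_0$, $p\in[1,\infty)$, $\theta\in(0,1]$, $s\in(0,2)$
\For{$k=0,1,2,\dots$}
\State Determine $\tau_k=\{i:\ |\ip{\phi_i}{e_k}|\ge\theta M(e_k)\}$.
\State Choose weights $\omega_i^k\ge0$, $i\in\tau_k$, with sum one.
\State Compute $d_k=\sum_{i\in\tau_k}\omega_i^k\sign(\ip{\phi_i}{e_k})\,\phi_i$ and $c_k=s\ip{d_k}{e_k}/\|d_k\|^2$.
\State Set $x_{k+1}=x_k+c_kd_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

FGBK is the case $s=1$, $\omega_i^k\propto\|A^{(i)}\|_p|r_k^{(i)}|$. For fixed $p,\theta,s$, let $\mathcal E_k$ be the supremum of $\|e_k\|/|e_0|_A$ over all sizes, all consistent systems, all initial vectors and all choices of weights.

For $\gamma>0$, a Lipschitz function $F:[0,\infty)\to\R$ is called a \emph{$\gamma$-profile} if $F(0)=0$, $F(1)=1$, and
\[
\varphi(r)=e^{\gamma r/2}F(e^r),\qquad r\in\R,
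\]
is even and positive definite. In particular $|\varphi|\le1$ and $F(y)=y^{-\gamma}F(1/y)$. Define
\begin{equation}\label{defalpha}
g(\gamma)=\inf_{F\text{ a $\gamma$-profile}}\Lip F,\qquad
\gamma_\nu=\inf\{\gamma>0:\ \nu g(\gamma)\le\gamma\},\qquad
\alpha(\nu)=\frac{\gamma_\nu}{4+2\gamma_\nu}.
\end{equation}

\begin{lemma}\label{lemprofile}
Let $0<\nu<2$. Then $\nu\le\gamma_\nu\le21/4$. Moreover $\nu g(\gamma)>\gamma$ for $0<\gamma<\gamma_\nu$, and $\nu g(\gamma)<\gamma$ for $\gamma>\gamma_\nu$.
\end{lemma}

\begin{proof}
Since $g\ge1$, we have $\gamma_\nu\ge\nu$. For $\kappa>0$ the function $(\cosh r)^{-\kappa}$ is positive definite, because its Fourier transform is a positive multiple of $|\Gamma((\kappa+i\xi)/2)|^2$. Hence $F(y)=yz^{1+2/\gamma}$, where $z=2/(1+y^\gamma)$, is a $\gamma$-profile with $\varphi(r)=\cosh(\gamma r/2)^{-1-2/\gamma}$. Its derivative
\[
F'(y)=z^{1+2/\gamma}\big((1+\gamma/2)z-1-\gamma\big)
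\]
decreases from $0$ to $-\gamma/2$ for $0<z\le1$, and increases to $2^{1+2/\gamma}$ for $1\le z\le2$. At $\gamma=21/4$ we have $2^{1+2/\gamma}<\gamma/2$. Thus $\gamma_\nu\le21/4$.

The assertion for $\gamma<\gamma_\nu$ holds by definition. For the last assertion, take a $\gamma$-profile with Lipschitz constant $L$ and put $\lambda=1+\gamma/2$. The Lipschitz condition reads $|\varphi'(r)-(\lambda-1)\varphi(r)|\le Le^{\lambda r}$ almost everywhere. For $\beta>1$ put
\[
\tilde\lambda=\beta\lambda,\qquad \tilde\gamma=2\tilde\lambda-2,\qquad
\tilde\varphi(r)=\varphi(\beta r)\,(\cosh\tilde\lambda r)^{-(\beta-1)/\tilde\lambda}.
\]
The function $\tilde\varphi$ is positive definite. Since $1+\tanh r\le e^r$, differentiation gives
\[
|\tilde\varphi'(r)-(\tilde\lambda-1)\tilde\varphi(r)|\le\beta Le^{\tilde\lambda r}+(\beta-1)(1+\tanh\tilde\lambda r)\le(\beta L+\beta-1)e^{\tilde\lambda r}.
\]
The corresponding $\tilde F$ satisfies $|\tilde F(y)|\le y^{1-\beta}|F(y^\beta)|\le Ly$, so it is a $\tilde\gamma$-profile. Therefore
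\[
\tilde\gamma-\nu g(\tilde\gamma)\ge\beta\big(\gamma-\nu g(\gamma)\big)+(\beta-1)(2-\nu).
\]
So $\nu g(\gamma)\le\gamma$ implies $\nu g(\tilde\gamma)<\tilde\gamma$ for every $\tilde\gamma>\gamma$.
\end{proof}

\begin{theorem}\label{thmmain}
For every $p\in[1,\infty)$, $\theta\in(0,1]$ and $s\in(0,2)$,
\[
\mathcal E_k=k^{-\alpha(\nu)+o(1)}\qquad(k\to\infty).
\]
The lower bound is attained by runs that use one row in each step.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Fix $0<\gamma<\gamma_\nu$ and a run with $|e_0|_A\le1$. Write $M_k=M(e_k)$. Since $|d_k|_A\le1$ and $\ip{d_k}{e_k}\ge\theta M_k$,
\begin{equation}\label{descent}
c_k\ge s\theta M_k,\qquad \|e_k\|^2-\|e_{k+1}\|^2=(2-s)c_k\ip{d_k}{e_k}\ge\nu c_kM_k .
\end{equation}
Together with $M_k\ge\sigma_A\|e_k\|$, this shows that $e_k\to0$ geometrically and that $\sum_kc_k<\infty$. Only these qualitative facts depend on $\sigma_A$.

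Let $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $M_k\le M_{k_i}$. Put $u_i=e_{k_i}$ and $t_i=1+\sum_{k<k_i}c_k$, and also $u_{-1}=0$, $t_{-1}=0$. Then $|u_{i+1}-u_i|_A\le t_{i+1}-t_i$ for $i\ge-1$, and
\[
\|u_i\|^2-\|u_{i+1}\|^2\ge\nu M(u_i)(t_{i+1}-t_i),\qquad i\ge0 .
\]
We interpolate these vectors in $L^2([0,1];\R^n)$. For $t=(1-z)t_i+zt_{i+1}$ with $0\le z<1$, let $U(t)$ be the function equal to $u_{i+1}$ on $[0,z)$ and to $u_i$ on $[z,1]$. Put $\overline M(t)=M(u_i)$ if $i\ge0$, and $\overline M(t)=1$ if $i=-1$. For $t\ge\sup_it_i$ put $U(t)=0$ and $\overline M(t)=0$.

Every value $u$ of $U(t)$ satisfies $M(u)\le\overline M(t)$. Hence $t'\mapsto\ip{U(t')}{U(t)}$ has Lipschitz constant at most $\overline M(t)$. The function $a(t)=\|U(t)\|^2$ is linear between the $t_i$, and $-a'\ge\nu\overline M$ almost everywhere on $(1,\infty)$. Define
\[
I=\int_0^\infty a(t)t^{\gamma-1}dt,\qquad F(y)=\frac1I\int_0^\infty\ip{U(yt)}{U(t)}\,t^{\gamma-1}dt .
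\]
Here $e^{\gamma r/2}F(e^r)$ is the normalized autocorrelation of $r\mapsto e^{\gamma r/2}U(e^r)$, so $F$ is a $\gamma$-profile. Estimating its Lipschitz constant and integrating by parts, we obtain
\[
g(\gamma)I\le\int_0^\infty\overline M(t)t^\gamma dt\le1+\frac1\nu\int_1^\infty(-a'(t))\,t^\gamma dt\le1+\frac{1+\gamma I}\nu .
\]
Thus $I\le(1+\nu)/(\nu g(\gamma)-\gamma)$, a bound independent of the run.

As $a$ is nonincreasing on $[1,\infty)$, we get $\|u_i\|^2t_i^\gamma\le1+\gamma I$. Also $\|u_i\|^2\le t_iM(u_i)$. Eliminating $t_i$ gives $M(u_i)\ge c\|u_i\|^{2+2/\gamma}$, where $c>0$ depends only on $\gamma$ and $\nu$. For $k_i\le k<k_{i+1}$ we have $M_k\ge M(u_i)$ and $\|e_k\|\le\|u_i\|$, so the same inequality holds for every $e_k$. With $a_k=\|e_k\|^2$, \eqref{descent} now gives
\[
a_{k+1}\le a_k-c'a_k^{2+2/\gamma},\qquad c'=\nu s\theta c^2 .
\]
Hence $a_k^{-1-2/\gamma}$ grows by at least $c'$ in each step, and $\|e_k\|\le(c'k)^{-\gamma/(4+2\gamma)}$. Finally let $\gamma\uparrow\gamma_\nu$.
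\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\gamma>\gamma_\nu$. By Lemma \ref{lemprofile} there is a $\gamma$-profile $F$ with $L=\Lip F<\gamma/\nu$. Convolve $\varphi$ with a smooth positive definite probability density $\pi$ of small support, and renormalize. This replaces $F(y)$ by a multiple of $\int e^{-\gamma r/2}F(ye^{-r})\pi(r)dr$ and increases $L$ by an arbitrarily small amount. So we may assume that $\varphi$ is smooth, and then $F'(1)=-\gamma/2$.

\emph{A sequence of long steps.} For $q>1$ close to $1$, define $\varepsilon$ by
\begin{equation}\label{eps}
(1+\varepsilon)(1-q^{-\gamma})=(2-s)(1+\varepsilon-F(q)).
\end{equation}
Then $\varepsilon\sim s\gamma(q-1)/(4-2s)$ is positive. Since $\varphi$ is positive definite, there are vectors $u_0,u_1,\dots$ in a real Hilbert space $H$ with
\[
\ip{u_j}{u_l}=q^{-\gamma(j+l)/2}\big(\varphi((j-l)\ln q)+\varepsilon\delta_{jl}\big)=q^{-\gamma l}\big(F(q^{j-l})+\varepsilon\delta_{jl}\big).
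\]
Put
\[
v_j=\frac{u_j-u_{j+1}}{(q-1)q^j},\qquad \mu_j=\ip{v_j}{u_j}=\mu_0q^{-(1+\gamma)j}.
\]
Equation \eqref{eps} is equivalent to $\|u_j-u_{j+1}\|^2=s\ip{u_j-u_{j+1}}{u_j}$, that is,
\begin{equation}\label{longstep}
u_{j+1}=u_j-s\frac{\ip{v_j}{u_j}}{\|v_j\|^2}v_j .
\end{equation}
It also gives $\mu_0\to\gamma/(2-s)>\theta L$ as $q\downarrow1$. We have $\ip{v_j}{u_{j+1}}=(1-s)\mu_j$, and $|\ip{v_j}{u_l}|\le Lq^{-(1+\gamma)l}$ for $l\notin\{j,j+1\}$. Fix $q$ so close to $1$ that
\[
\rho=\max\{\theta L/\mu_0,\ |1-s|q^{1+\gamma},\ q^{-1-\gamma}\}<1 .
\]
Then
\begin{equation}\label{gap}
|\ip{v_j}{u_l}|\le\rho\mu_l/\theta\quad(j\ne l),\qquad \mu_{l+1}\le\rho\mu_l .
\end{equation}

\emph{Subdivision into steps along unit vectors.} Put $N_j=\lceil\|v_j\|^{-2}\rceil\asymp q^{(2+\gamma)j}$. Choose $J$ so that $\kappa_j=(\sqrt{N_j}\|v_j\|)^{-1}\in(\rho,1]$ for all $j\ge J$. For such $j$, divide $[0,1]$ into $N_j$ equal intervals $I_{j,i}$, and take as rows the unit vectors
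\[
\phi_{j,i}=\sqrt{N_j}\,\mathbf 1_{I_{j,i}}\,v_j/\|v_j\|\ \in\ L^2([0,1];H).
\]
The number $\ip{\phi_{j,i}}{e}$ is $\kappa_j$ times the mean of $\ip{v_j}{e(\cdot)}$ over $I_{j,i}$.

Let $e_0$ be the constant function $u_J$. In stage $l=J,J+1,\dots$, use each row $\phi_{l,i}$ once, in any order. By \eqref{longstep}, the step along $\phi_{l,i}$ changes the error on $I_{l,i}$ from $u_l$ to $u_{l+1}$. During stage $l$, the absolute inner products of the rows with the error are therefore
\begin{itemize}
\item $\kappa_l\mu_l>\rho\mu_l$ for the unused rows of stage $l$;
\item $|1-s|\kappa_l\mu_l$ for the used rows of stage $l$;
\item at most $\rho\mu_l/\theta$ for the rows of other stages, by \eqref{gap}.
\end{itemize}
Add two unit rows $\delta e_0\pm z$, where $z$ is orthogonal to all previous vectors. Since $|F(y)|\le Ly$, we have $|\ip{u_J}{u_l}|=O(\mu_l)$. For a small fixed $\delta>0$, the two new rows thus also obey the third bound in every stage. So each step is admissible in Algorithm \ref{alg} with $p=2$, and $|e_0|_A\le1/\delta$.

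If step $k$ belongs to stage $l$, then $q^{(2+\gamma)l}=O(k)$. Hence
\[
\|e_k\|\ge\|u_{l+1}\|\ge ck^{-\gamma/(4+2\gamma)}
\]
with $c>0$ independent of $k$. Keeping only the two extra rows and the rows of stages $J,\dots,l$ gives a finite matrix for which these $k$ steps are admissible.

For $p\ne2$, use Dvoretzky's theorem in the form of \cite{FLM}. The row space can be mapped isometrically into some Euclidean $\R^n$ so that $\|\cdot\|_p/\|\cdot\|_2$ is constant on its image up to a factor arbitrarily close to $1$. The selection inequalities above are strict, except for ties among the unused rows of one stage. Taking those rows in order of increasing $p$-norm gives an admissible run with the same error norms. Finally let $\gamma\downarrow\gamma_\nu$.
\end{proof}

\begin{corollary}\label{corwga}
Let $\mathcal D$ be a set of unit vectors in a real Hilbert space, and let $f_0$ lie in the closed convex hull of $\pm\mathcal D$. Suppose that
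\[
f_{k+1}=f_k-s\ip{f_k}{d_k}d_k,\qquad d_k\in\mathcal D,\qquad |\ip{f_k}{d_k}|\ge\theta\sup_{d\in\mathcal D}|\ip{f_k}{d}| .
\]
The supremum of $\|f_k\|$ over all such data is $k^{-\alpha(\nu)+o(1)}$.
\end{corollary}

\begin{proof}
The lower bound was just constructed. The proof of the upper bound used only $\|\phi_i\|\le1$. Apply it to the finite family $\{f_0,d_0,\dots,d_{k-1}\}$, for which the first $k$ steps are admissible and can be continued greedily.
\end{proof}

\begin{remark}
Exact block projections admit no dimension-free rate at all when $p=2$ and $\theta<1$. Take orthonormal vectors $u_0,\dots,u_{k+2}$. Let the rows be $u_1,\dots,u_{k+2}$ and $u_1+\varepsilon(u_2-u_0)$, and let $e_0=\sum_{j=1}^{k+2}(\theta/4)^{j-1}u_j$, so that $|e_0|_A\le4/3$. For small $\varepsilon>0$, the first block consists of the two nearly parallel rows. The next blocks are $\{u_2\},\{u_3\},\dots$. The first projection creates the component $\theta u_0/8$, which is still present after $k$ steps.
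\end{remark}

\section{Evaluation of the exponent}\label{sec3}

\begin{theorem}\label{thmvalue}
Let $0<\nu<2$. Equation \eqref{root} has a smallest positive root $\gamma^\circ$, and $\nu\le\gamma^\circ\le\gamma_\nu\le21/4$. If $\nu\le6/5$, then $\gamma_\nu=\gamma^\circ$. If $\nu\ge3/2$, then $\gamma_\nu>\gamma^\circ$.
\end{theorem}

\begin{proof}
The first step is a continuous form of Sil'nichenko's argument \cite{Sil}. A $\gamma$-profile with Lipschitz constant $L$ satisfies, for $y\ge1$,
\begin{equation}\label{twotime}
1-L(y-1)\le F(y)=y^{-\gamma}F(1/y)\le Ly^{-1-\gamma}.
\end{equation}
The function $y+y^{-1-\gamma}$ is smallest at $y_0=(1+\gamma)^{1/(2+\gamma)}$. Hence
\[
g(\gamma)\ge g_0(\gamma):=\Big(y_0\,\frac{2+\gamma}{1+\gamma}-1\Big)^{-1}\ge1 .
\]
Equation \eqref{root} says that $\nu g_0(\gamma)=\gamma$. The first assertion follows from Lemma \ref{lemprofile} and the continuity of $g_0$.

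Now let $\gamma=\gamma^\circ$ and $L=g_0(\gamma)=\gamma/\nu$. By the Arzel\`a--Ascoli theorem, $\gamma_\nu=\gamma$ if and only if some $\gamma$-profile has Lipschitz constant $L$. For such a profile, both inequalities in \eqref{twotime} are equalities at $y_0$. It is then linear on $[1,y_0]$ and on $[0,1/y_0]$. So the only candidate is
\[
F(y)=\begin{cases}1-L(y-1),&1\le y\le y_0,\\ Ly^{-1-\gamma},&y\ge y_0,\end{cases}
\qquad F(y)=y^{-\gamma}F(1/y)\quad(0<y<1).
\]

Put $\lambda=1+\gamma/2$ and $r_0=\ln y_0$. The corresponding even function $\varphi$ is $C^1$ away from $0$, and $\varphi'(0+)=\gamma/2-L$. In the sense of distributions,
\[
\lambda^2\varphi-\varphi''=(2L-\gamma)\delta_0+(1+\gamma)(1+L)e^{\gamma|r|/2}\mathbf 1_{\{|r|\le r_0\}} .
\]
Take Fourier transforms and use $(1+\gamma)(1+L)=(2+\gamma)Ly_0$. We find that $\varphi$ is positive definite if and only if
\begin{equation}\label{pd}
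1-\frac\nu2+B\int_0^1e^{ct}\cos(\xi t)\,dt\ge0\quad\text{for all }\xi\in\R,
\end{equation}
where $B=y_0\ln(1+\gamma)$ and $c=\gamma r_0/2$. The quantity $r_0=\ln(1+\gamma)/(2+\gamma)$ increases for $0\le\gamma\le5/2$. At $\gamma=3/2$ we have
\[
1.299<y_0<1.3,\qquad 1.19<B<1.2,\qquad c<0.197,\qquad \gamma/g_0(\gamma)>6/5 .
\]

Suppose that $\nu\le6/5$. Then $\gamma<3/2$, so $B<1.2$ and $c<0.197$. Since $\sin\xi/\xi\ge-0.22$, the integral in \eqref{pd} is at least $-0.22-(e^c-1)/2\ge-0.33$. As $1-\nu/2\ge0.4>1.2\cdot0.33$, condition \eqref{pd} holds.

It remains to check that $|F'|\le L$. This is clear outside $[1/y_0,1]$. For $1<w<y_0$,
\[
F'(1/w)=L(1+\gamma)w^{2+\gamma}-\gamma(1+L)w^{1+\gamma}.
\]
The derivative of the right side has the sign of $w-\gamma y_0/(1+\gamma)>0$. So $F'(1/w)$ increases from $L-\gamma\ge-L$ to $L$. This proves $\gamma_\nu=\gamma^\circ$.

Suppose that $\nu\ge3/2$. Then $\gamma\ge3/2$ and $B>1.19$; for $\gamma\ge5/2$ use $B\ge\ln3.5$. At $\xi=3\pi/2$ the integral in \eqref{pd} equals $-(\xi e^c+c)/(\xi^2+c^2)\le-1/\xi$. Since $1.19/\xi>1/4\ge1-\nu/2$, condition \eqref{pd} fails, and $\gamma_\nu>\gamma^\circ$.
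\end{proof}

For $s=1$ the exponent is about $0.183$, $0.10$ and $0.024$ at $\theta=1$, $0.5$ and $0.1$, and $\alpha(\theta)\sim\theta/4$ as $\theta\to0$. The case $\theta=1$ recovers the theorem of \cite{KS}. For matching pursuit with shrinkage, the exponent given by \eqref{root} is sharp for $s\ge4/5$ and is not sharp for $s\le1/2$. No choice of $\theta$ and $s$ gives an exponent above $21/58$.

\section{The FGBK weights and a monotone threshold}\label{sec4}

From now on $s=1$. We call \emph{monotone FGBK} the method obtained from \eqref{fgbk} by using $\min_{j\le k}\epsilon_j$ in place of $\epsilon_k$ in the definition of $\tau_k$. Fix $p$. Let $\alpha_F(\theta)$ be the supremum of all $\alpha$ for which FGBK satisfies $\|e_k\|\le Ck^{-\alpha}|e_0|_A$ for all $k\ge1$, with $C$ independent of the system and of $x_0$. Define $\alpha_M(\theta)$ in the same way for monotone FGBK.

\begin{theorem}\label{thmfgbk}
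There are absolute constants $C,\theta_0>0$ such that the following holds for every $p\in[1,\infty)$. For $0<\theta\le1$,
\begin{equation}\label{fgbklower}
\alpha_F(\theta)\ge\alpha(\theta)\ge\frac\theta6,\qquad \alpha_M(\theta)\ge\frac1{150\lceil\log_2(2/\theta)\rceil^2}.
\end{equation}
For $0<\theta\le\theta_0$,
\begin{equation}\label{fgbkupper}
\alpha_F(\theta)\le C\sqrt\theta,\qquad \alpha_M(\theta)\le\frac C{\ln^2(1/\theta)} .
\end{equation}
\end{theorem}

\begin{proof}[Proof of \eqref{fgbklower}]
The first bound follows from Theorem \ref{thmmain} and $\gamma_\theta\ge\theta$. Consider monotone FGBK with $|e_0|_A\le1$. Put
\[
t_j=\theta\min_{l\le j}M(e_l),\qquad \Delta_j=e_j-e_{j+1},\qquad E_j=\ip{\Delta_j}{e_j}=\|\Delta_j\|^2=\|e_j\|^2-\|e_{j+1}\|^2 .
\]
With $w_i=\|A^{(i)}\|_p^2$, the vector $\Delta_j$ is a positive multiple of $\sum_iw_i\ip{\phi_i}{e_j}\phi_i$, where the sum runs over $|\ip{\phi_i}{e_j}|\ge t_j$. Hence $|\Delta_j|_A\le E_j/t_j$, and consequently $E_j\ge t_j^2$.

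Moreover, $\Delta_j$ is a positive multiple of a subgradient at $e_j/t_j$ of the even convex function
\[
\Psi(e)=\frac12\sum_iw_i\big(\ip{\phi_i}{e}^2-1\big)_+ .
\]
The subgradient inequality, applied to $\pm e_l/t_l$, gives
\begin{equation}\label{order}
\Psi(e_l/t_l)\le\Psi(e_j/t_j)\quad\Longrightarrow\quad|\ip{\Delta_j}{e_l}|\le E_j\,t_l/t_j .
\end{equation}

Let $k_i$ be the first index with $M(e_k)\le2^{-i}$. Each earlier step has $E_j\ge\theta^24^{-i}$, so $k_i\le4^i/\theta^2$. Put $u_i=e_{k_i}$ and $D_i=\|u_i\|^2-\|u_{i+1}\|^2$. For $k_i\le j<k_{i+1}$ we have $\theta2^{-i-1}<t_j\le\theta2^{-i}$; this is where monotonicity is used. If this range is nonempty, choose $l$ in it to minimize $\Psi(e_l/t_l)$. By \eqref{order}, both $u=u_i$ and $u=u_{i+1}$ satisfy
\[
\|u-e_l\|^2=\|u\|^2-\|e_l\|^2-2\ip{u-e_l}{e_l}\le5D_i .
\]
Therefore, whether or not the range is empty,
\[
\|u_i-u_{i+1}\|^2\le20D_i,\qquad |u_i|_A\le1+\theta^{-1}\sum_{j<i}2^{j+1}D_j .
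\]

Let $L=\lceil\log_2(2/\theta)\rceil$, so that $2M(u_{i+L})\le\theta2^{-i}$. Then
\[
\|u_i\|^2\le\|u_i-u_{i+L}\|^2+2\ip{u_i}{u_{i+L}}\le20L\sum_{j=i}^{i+L-1}D_j+2^{-i}+\sum_{j<i}2^{j+1-i}D_j .
\]
Put $z=1+1/(52L^2)$ and $S=\sum_iz^i\|u_i\|^2$. This sum is finite because $\|u_i\|\le2^{-i}/\sigma_A$. Summation by parts gives $\sum_iz^iD_i\le1+(z-1)S$. Multiplying the last display by $z^i$ and summing, we get
\[
S\le(20L^2+6)\big(1+(z-1)S\big)+4\le30L^2+S/2 .
\]
Hence $\|e_k\|^2\le60L^2z^{-i}$ whenever $k\ge4^i/\theta^2$. This gives the exponent $\ln z/(2\ln4)\ge1/(150L^2)$.
\end{proof}

For the converse bounds we first describe sequences that FGBK can be made to follow. Let $f_0,f_1,\dots$ be unit vectors in a real Hilbert space with $\varepsilon_j=1-\ip{f_j}{f_{j+1}}\in(0,1/8]$. Given numbers $T_j>0$, put
\[
v_j=T_j\,\frac{f_j-(1-\varepsilon_j)f_{j+1}}{\varepsilon_j(2-\varepsilon_j)} .
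\]
Then $\ip{v_j}{f_j}=T_j$, $\ip{v_j}{f_{j+1}}=0$, and
\begin{equation}\label{vbound}
|\ip{v_j}{f_l}|\le\frac8{15}\,T_j\Big(1+\frac{|\ip{f_j-f_{j+1}}{f_l}|}{\varepsilon_j}\Big).
\end{equation}

\begin{lemma}\label{lemfollow}
Let $\theta\le1/2$ and let $\prec$ be a total order on the indices. Suppose that
\begin{enumerate}
\item[(a)] $\sum_jT_j^2<\infty$, $\ip{f_0}{f_l}=0$ for large $l$, and there are orthonormal vectors $z_j$ with $\ip{z_j}{f_l}=0$ for $j\ne l$ and $\inf_j\ip{z_j}{f_j}>0$;
\item[(b)] $|\ip{v_j}{f_l}|\le0.9\,T_l/\theta$ for $j\prec l$, and $|\ip{v_j}{f_l}|\le0.9\,T_l$ for $j\succ l$;
\item[(c)] $\rho_l:=\prod_{j<l}(1-\varepsilon_j)\ge cT_l^\beta$ for all $l$, with constants $c,\beta>0$.
\end{enumerate}
Then $\alpha_F(\theta)\le\beta$. If $T_l$ is decreasing, then also $\alpha_M(\theta)\le\beta$.
\end{lemma}

\begin{proof}
By (a), the vector $\ell=0.95\,\theta^{-1}\sum_lT_lz_l/\ip{z_l}{f_l}$ exists. The $v_j$ are bounded, since $2\varepsilon_j\ge\ip{z_j}{f_j}^2$. After multiplying all $T_j$ by a small constant, we may assume that $\|\ell\|\le1$ and $\|v_j\|\le1$. Choose $\delta\in(0,1]$ with $\delta|\ip{f_0}{f_l}|\le T_l$ for all $l$, and put $\mu_l=\rho_lT_l$.

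As $\mu_l\to0$, there are arbitrarily large $J$ with $\mu_J<\min_{l<J}\mu_l$. For such $J$, choose $y\le\mu_J$ with $0.95\mu_J<y<0.95\min_{l<J}\mu_l$. Let $N=\lfloor1/\mu_J\rfloor$, and take orthonormal vectors $u_1,\dots,u_N$ orthogonal to all previous vectors. Form the list
\[
\delta f_0,\quad \ell,\quad v_j\ (j<J,\text{ in the order }\prec),\quad u_1,\dots,u_N .
\]
If $v$ is the $i$th vector of this list, let $A$ contain the two rows $R^i\big(v\pm\sqrt{1-\|v\|^2}\,z\big)$. Here $z$ is one more orthogonal unit vector and $R$ is large. Start from $e_0=f_0+y\sum_iu_i$. For $p=2$ we have $|e_0|_A\le1/\delta+1$.

Consider the ideal iteration that steps along the last vector of the list whose inner product with the error reaches the threshold in absolute value. At the error $\rho_lf_l+y\sum_iu_i$, where $l<J$, the largest inner product belongs to $\ell$. So the threshold is $0.95\mu_l$. The vector $v_l$ is strictly above it, and all later vectors of the list are strictly below it. The next error is therefore $\rho_{l+1}f_{l+1}+y\sum_iu_i$.

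After $J$ steps the threshold is $0.95\mu_J$, and the next $N$ steps remove $u_N,\dots,u_1$ one at a time. In particular
\[
\|e_N\|\ge\rho_J\ge c\mu_J^\beta\ge c(N+1)^{-\beta}.
\]

As $R\to\infty$, the last selected pair of rows dominates the FGBK direction. All inequalities that identify this pair are strict. By induction, the first $N$ FGBK iterates converge to the ideal ones. If $T_l$ decreases, the ideal thresholds do not increase, so the same is true for monotone FGBK. Strictness also permits the passage to $p\ne2$ used for Theorem \ref{thmmain}. Since $N$ is arbitrarily large, the lemma follows.
\end{proof}

\begin{proof}[Proof of \eqref{fgbkupper}]
Let $\psi_t\in L^2(\R)$ be the translates of a smooth function of norm one supported in $[-1/2,1/2]$. Then $\ip{\psi_t}{\psi_{t'}}=\chi(t-t')$, where $\chi$ is smooth and even and vanishes outside $(-1,1)$. With $K=\max\{1,\|\chi''\|_\infty\}$ we have $|\chi'(t)|\le K\min\{|t|,1\}$. Below, $z_0,z_1,\dots$ are orthonormal and orthogonal to the other vectors used to define the $f_l$, and $\theta$ is sufficiently small.

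\emph{Monotone FGBK.} Put $L=\ln(1/\theta)$, $\sigma=K/L^2$, and
\[
f_l=\sqrt{1-\sigma}\,\psi_{l/L}+\sqrt\sigma\,z_l,\qquad T_l=2^{-l}.
\]
Use the natural order of the indices. Then $\sigma\le\varepsilon_j\le2\sigma$. For $d=|j-l|\ge1$, inequality \eqref{vbound} and $\ip{v_j}{f_{j+1}}=0$ give $|\ip{v_j}{f_l}|\le\frac8{15}(d+2)T_j$. For $j>l$ this is at most $0.8\,T_l$. For $j<l$ the inner product vanishes unless $d\le L+1$, and then it is at most $(L+3)2^{L+1}T_l\le0.9\,T_l/\theta$. Lemma \ref{lemfollow} applies with $\beta=4\sigma$.

\emph{FGBK.} We make the threshold oscillate by the factor $\theta^{-1/2}$. The use of many short alternating steps on widely separated scales is borrowed from the examples of divergent products of projections in \cite{Pas,KM}.

Put $\kappa=3K\sqrt\theta\le1/16$ and $W=\lceil8K/\kappa\rceil$, and let $Q$ be a large power of $2$. For $a=0,1,\dots$ define
\[
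h_a=Q^{-(a\bmod3W)}/W,\qquad \sigma_a=\kappa h_a .
\]
Choose vectors $\zeta_a$, orthogonal to all $\psi_t$, such that
\[
\|\zeta_a\|^2=\sigma_a/4,\qquad \ip{\zeta_a}{\zeta_{a'}}=h_a\,\chi'\big((a-a')/W\big)\quad\text{if }a\ne a'\text{ and }h_a\le h_{a'} .
\]
If $a\ne a'$ and $h_a=h_{a'}$, then $|a-a'|\ge3W$ and the prescribed value is zero, so the definition is symmetric. After the diagonal is normalized to one, each row of this Gram matrix has at most $2W$ nonzero off-diagonal entries. Each has modulus at most $4K/(\kappa\sqrt Q)$. Hence the $\zeta_a$ exist when $Q$ is large.

We use unit vectors of two types,
\[
X(t,\sigma)=\sqrt{1-\sigma}\,\psi_t+\sqrt\sigma\,z,\qquad
Y_a(t)=\sqrt{1-\sigma_a}\,\psi_t+\zeta_a+\sqrt{3\sigma_a/4}\,z,
\]
where the $l$th vector of the sequence uses $z=z_l$. The sequence $(f_l)$ is the concatenation of the following stages. Stage $a$ begins with the pairs
\[
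X(t,\sigma_a),\ Y_a(t)\qquad\text{for }t=\frac aW,\ \frac aW+h_a,\ \dots,\ \frac{a+1}W-h_a .
\]
It continues with vectors $X((a+1)/W,\sigma)$, where $\sigma$ starts at $\sigma_a$ and is repeatedly halved, or repeatedly doubled, until it equals $\sigma_{a+1}$. The vector with $\sigma=\sigma_{a+1}$ is counted as the first one of the next stage.

Let $t_l$ be the parameter of $f_l$. Put $T_l=\sqrt\theta\,e^{-t_l/20}$ for type $X$ and $T_l=e^{-t_l/20}$ for type $Y$. In the order $\prec$, place all $X$ indices above all $Y$ indices. Among $Y$ indices, a smaller $h_a$ ranks higher. Break the remaining ties arbitrarily.

The number of vectors in a stage is bounded and the $\sigma_a$ are bounded below, so (a) holds. A step from $X$ to $Y$ has $\varepsilon_j=\sigma_a$. A step from $Y$ to $X$ has $\sigma_a\le\varepsilon_j\le2\sigma_a$. A step from $X(t,\sigma)$ to $X(t,\sigma')$ has $(\sigma+\sigma')/2\le\varepsilon_j\le\max\{\sigma,\sigma'\}$. So the $\varepsilon_j$ of one stage sum to at most $5\kappa/W$. Hence $\rho_l\ge e^{-10\kappa(t_l+1)}$, and (c) holds with $\beta=200\kappa$.

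To check (b), let $l\notin\{j,j+1\}$ and put $G=|\ip{f_j-f_{j+1}}{f_l}|$. A step from $X(t,\sigma)$ to $X(t,\sigma')$ has $G\le|\sqrt{1-\sigma}-\sqrt{1-\sigma'}|\le\varepsilon_j/2$. Every other step of stage $a$ has $G\le2Kh_a\le2K\varepsilon_j/\kappa$. We claim that
\begin{equation}\label{cancel}
G\le\varepsilon_j/2\qquad\text{if $j\succ l$ and both indices have the same type.}
\end{equation}
For type $X$, only steps from $X$ to $Y$ remain, and these have $G=0$. For type $Y$, let $j$ and $l$ belong to stages $a$ and $a'$, so that $h_a\le h_{a'}$. Then
\[
G=\Big|\sqrt{(1-\sigma_a)(1-\sigma_{a'})}\,\big(\chi(t_j-t_l)-\chi(t_j+h_a-t_l)\big)+\ip{\zeta_a}{\zeta_{a'}}\Big| .
\]
The first term differs from $-h_a\chi'((a-a')/W)$ by at most $2Kh_a/W\le\sigma_a/4$. If $a\ne a'$, the second term cancels this main part. If $a=a'$, the main part is zero and the second term is $\sigma_a/4$. This proves \eqref{cancel}.

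If $|t_j-t_l|\ge2$, then $\ip{v_j}{f_l}=0$. Otherwise $e^{(t_l-t_j)/20}\le9/8$. In the case of \eqref{cancel}, inequality \eqref{vbound} then gives $|\ip{v_j}{f_l}|\le0.8\,T_j\le0.9\,T_l$. In every case it gives
\[
|\ip{v_j}{f_l}|\le\frac{2K}\kappa T_j=\frac{2T_j}{3\sqrt\theta}\le\frac{3T_l}{4\theta}.
\]
If $j$ has type $X$ and $l$ has type $Y$, the last bound improves to $3T_l/4$. Thus (b) holds, and Lemma \ref{lemfollow} gives $\alpha_F(\theta)\le600K\sqrt\theta$.
\end{proof}

\section{Conclusions}\label{sec5}

We have determined the dimension-free convergence exponent of averaged greedy block Kaczmarz methods with arbitrary weights, and with it that of the weak greedy algorithm with shrinkage. It depends on $\eta$, $p$ and $s$ only through $\eta^{1/p}(2-s)$. For small $\theta=\eta^{1/p}$, the exponent of FGBK is polynomially small in $\theta$, whereas a monotone threshold gives the sharp order $\log^{-2}(1/\theta)$.

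These are worst-case statements. The examples of Section \ref{sec4} have widely varying row norms, and we make no claim about typical matrices. The exact exponent of the original FGBK weights for $\theta<1$ remains open.

\end{document}
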